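\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\epsilon}

\title{Global Multi-armed Bandits with Unknown Reward Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Global Multi-armed Bandit (GMAB), the mean reward of every arm is a monotone function of one hidden parameter, so each arm carries information about all the others. Existing GMAB policies must be given these functions. We show that global informativeness can be exploited without knowing any of them, and we determine by how much. Consider $K$ arms with unknown monotone reward functions and a horizon $T$. Suppose that the parameter is constant on each of $N$ segments, which may be different users or periods between unannounced changes. Up to logarithmic factors, the minimax regret is
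\[
\min\big\{T,\ \sqrt{NKT},\ \sqrt{NT}+K^{1/3}T^{2/3}\big\}.
\]
Thus the number of arms is paid for once, and not again in every segment. If the parameter drifts, so that the means have total variation $V\in[1,T]$, and $K\le T$, the minimax regret is of order $(K+V)^{1/3}T^{2/3}$ up to logarithmic factors. For unrelated arms the rate is $(KV)^{1/3}T^{2/3}$. One polynomial-time policy attains these rates given only $K$ and $T$. It needs no smoothness, and it estimates neither the parameter nor the functions. The matching lower bounds hold even for bi-Lipschitz functions.
\end{abstract}

\section{Introduction}

This paper studies global bandits in which the learner does not know how the arms are related. In the GMAB of Atan, Tekin and van der Schaar \cite{ATS15}, arm $k$ has mean reward $\mu_k(\theta)$, where $\theta$ is a hidden scalar and $\mu_k$ is continuous and invertible, hence monotone. The learner is given $\mu_1,\dots,\mu_K$. It can therefore convert the rewards of any arm into an estimate of $\theta$, and from there into an estimate for every other arm.

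In applications, monotonicity is much easier to justify than knowledge of the functions. A clinician may be confident that every treatment works less well as a disease becomes more severe, without knowing any response curve. A seller may be confident that the revenue of every offer increases with the market size, without knowing the demand. If $\theta$ never changes, such qualitative knowledge is useless, because every vector of means is consistent with it. But severity differs between patients, and markets move. We ask whether the mere existence of a global parameter then helps.

The difficulty is circular. To learn the functions one would pool observations taken at similar values of $\theta$, and to recognize similar values of $\theta$ one needs the functions. Moreover, $\theta$ may change long before each arm can be tried once. Policies that ignore the structure explore all arms again after every change, and their regret on $N$ segments is of order $\sqrt{NKT}$.

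We avoid the circle by indexing what is learned by the \emph{reward level}, which can be observed. For every level $v$ there are two arms such that, whenever some arm has mean at least $v$, one of these two does. Our policy keeps one P\'olya urn for each level, and draws from it when it looks for an arm that reaches that level. The analysis rests on two inequalities. The urns bound the loss in terms of the number of successful searches. A waiting period before each search bounds the number of successful searches in terms of the loss. Together they bound both.

Our contributions are as follows.
\begin{itemize}
\item We determine, up to logarithmic factors, the minimax regret of the GMAB with unknown reward functions, for all $K$, $N$ and $T$. It has three regimes in $N$. In the last one it is $\sqrt{NT}$, which a learner who is given the functions cannot improve.
\item We determine the minimax regret under drift, for every variation budget $V$. For $V\ge1$, the number of arms and the variation add, where for unrelated arms they multiply.
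\item One policy attains all these rates without knowing $N$, $V$, the change times or the directions of monotonicity. The functions may be discontinuous, and users may be interleaved in any fixed order.
\item We extend the upper bound to group informativeness with an unknown assignment of arms to groups.
\end{itemize}

\subsection{Related Work}

We group earlier work by what the learner knows about the relation between the arms.

\emph{The relation is known.} Linear functions of a scalar parameter are studied in \cite{MRT09}, H\"older functions in \cite{ATS15}, arbitrary functions in \cite{LM14}, and known groups of arms in \cite{WZS18}. A slowly changing parameter is treated in \cite{ATS18}. All of these policies evaluate or invert the reward functions.

\emph{No relation is assumed.} The optimal rates are then $\sqrt{NKT}$ for $N$ stationary periods and $\sqrt{KT}+(KV)^{1/3}T^{2/3}$ for variation $V$, up to logarithmic factors \cite{ACFS02,BGZ14}. They can be attained without knowing $N$ or $V$ \cite{AGO19,CLLW19,WL21}. Our bounds improve on these polynomially in the second and third regimes. We borrow from \cite{AGO19,CLLW19} the idea of running checks at several scales at random times.

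\emph{A relation exists but must be learned.} Bandits with latent user clusters are studied in \cite{MM14}. Regret $\tilde O(\sqrt{(N+K)T})$ is known for $N$ stationary users when the reward matrix has rank one \cite{JP23} or a constant number of distinct rows \cite{PSSJ23}, under incoherence conditions. Our reward matrices can have full rank. Another line of work assumes that only $M$ arms are ever optimal \cite{ZLDW19,ADA22}. The closest result there is that of Azizi et al.\ \cite{ADA22}, whose bound contains the term $M\sqrt{MNT}$; they note that $\sqrt{MNT}$ is unavoidable in their model. In our model every arm may be optimal at some time, and keeping only $M$ arms can cost order $T/M$. That route therefore cannot give better than $N^{1/3}T^{2/3}$ in place of our $\sqrt{NT}$. The offline estimation of a matrix whose columns are monotone in an unknown order of the rows is studied in \cite{FMR19}.

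Three further ideas have earlier sources. Our urn is the success-driven design of Durham, Flournoy and Li \cite{DFL98}. Sharing successful probes between users, so that the costs of users and objects add, appears in \cite{APPT05} for noiseless binary preferences. Lemma~\ref{lem:width} is a relative of the fact that threshold classifiers have star number two \cite{HY15}.

\section{Global Multi-Armed Bandits with Unknown Reward Functions}

\subsection{Problem Formulation}

There are $K\ge2$ arms and $T$ time steps. At time $t$ the learner sees the identity of a user, selects an arm $I_t$, and observes the reward $X_{I_t,t}\in[0,1]$. We call $t$ a \emph{visit} of that user. There may be just one user. The reward vectors $(X_{k,t})_{k\le K}$ are independent over time, with means $\mu_{k,t}$. The order of the users and the reward distributions are fixed in advance and are unknown. With $\mu_t^*:=\max_k\mu_{k,t}$, the regret is
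\[
\Reg(T):=\E\sum_{t=1}^T\big(\mu_t^*-\mu_{I_t,t}\big).
\]

\begin{assumption}\label{ass:mono}
There are parameters $\theta_1,\dots,\theta_T\in[0,1]$ and functions $\mu_k:[0,1]\to[0,1]$, each either nondecreasing or nonincreasing, such that $\mu_{k,t}=\mu_k(\theta_t)$.
\end{assumption}

The learner knows neither the parameters nor the functions. The next definition measures how much the instance changes.

\begin{definition}
A \emph{segment} is a set of consecutive visits of one user. An \emph{$(N,\zeta)$-partition} divides $\{1,\dots,T\}$ into at most $N$ segments so that $|\mu_{k,t}-\mu_{k,t'}|\le\zeta$ for every arm $k$ and all $t,t'$ in the same segment. For a single user, the \emph{variation} is $\sum_{t<T}\max_k|\mu_{k,t+1}-\mu_{k,t}|$.
\end{definition}

For example, $N$ users with fixed parameters give an $(N,0)$-partition. So does one user whose parameter changes $N-1$ times. Partitions are used only in the analysis.

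We use Assumption~\ref{ass:mono} only through the following property.

\begin{definition}
An instance has \emph{width} at most $w$ if for every level $v\in[0,1]$ there is a set $A_v$ of at most $w$ arms such that, for all $t$,
\[
\mu_t^*\ge v\quad\Longrightarrow\quad\mu_{k,t}\ge v\ \text{ for some }k\in A_v .
\]
\end{definition}

The sets $A_v$ are unknown, and together they may contain all the arms.

\subsection{Urn Policy}

The policy takes $K$, $T$ and an integer $w\in[1,K]$ as input. Under Assumption~\ref{ass:mono} we always take $w=2$. Put
\[
L:=\lceil4\ln(2KT)\rceil,\qquad\lambda:=2^{12}L^3 .
\]
We have not optimized constants. The pseudocode is in Figure~\ref{fig:policy}, and it uses the following notions.

\paragraph{Stages.} The policy runs in stages. Each has an accuracy $\eps$, which is an integer power of two. The first stage uses the smallest such $\eps$ with $\eps^2T\ge\lambda K$. Each later stage doubles $\eps$ and starts from scratch. A stage with $\eps\ge1$ plays arm $1$ until time $T$. A stage with $\eps<1$ is \emph{reinforcing} if $\eps^3T\ge\lambda wK$, and \emph{uniform} otherwise. Define
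\[
(s,B):=\begin{cases}(512wL,\ K/\eps)&\text{in a reinforcing stage,}\\(512KL,\ 1)&\text{in a uniform stage,}\end{cases}
\qquad\beta:=\frac{8L^2}{\eps},\qquad\Lambda:=s\beta .
\]
Thus $\Lambda$ equals $\lambda w/\eps$ or $\lambda K/\eps$, respectively, and in both cases
\begin{equation}\label{eq:B}
\Lambda\le\Lambda B\le\eps T .
\end{equation}

\paragraph{Aspirations and urns.} Each user has an \emph{incumbent} arm and a \emph{benchmark} $\ell$, which is the reward that the incumbent is believed to guarantee. The \emph{scales} are the numbers $h=2^{-j}$ with $1\le j\le\log_2(1/\eps)$. There are fewer than $L$ of them, because $\eps\ge T^{-1/2}$. The user's \emph{aspiration} at scale $h$ is
\begin{equation}\label{eq:asp}
v:=h\big(\lceil\ell/h\rceil+2\big),\qquad\text{so that}\qquad\ell+2h\le v<\ell+3h .
\end{equation}
A \emph{spell} of scale $h$ is a maximal run of consecutive visits of a user, within the stage, at whose start this aspiration has the same value. For each level $v\in\{\eps,2\eps,\dots,1\}$ there is one urn, shared by all users and scales. It initially holds one ball for each arm.

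\paragraph{Schedule.} Number each user's visits in the stage $0,1,2,\dots$. Visit $r$ is a \emph{monitoring visit} if $r\equiv0\pmod L$. It is \emph{owned} by the scale $h=2^{-j}$ if $r\equiv j\pmod L$. For this scale, cut the visits $j+1,j+2,\dots$ into \emph{slots} of $8L^2/h^2$ consecutive visits, and group the slots into \emph{blocks} of $h/\eps$ consecutive slots. A block has $\beta/h$ visits, and its last visit is owned by its scale.

A block is \emph{live} if its first visit and the $s$ preceding blocks lie in one spell of its scale, with aspiration $v\le1$. A live block is \emph{settled} if all its visits lie in that spell.

\paragraph{Trials.} A live block tries one arm in one of its slots. The arm is played at the $8L/h^2$ visits of the slot that are owned by scale $h$. The trial \emph{fails}, and stops, as soon as the sum of $v-X_{I_t,t}$ over its plays exceeds $4L/h$. It \emph{passes} if all the plays are completed without failure. It is dropped at once if the spell ends. The outcome is used only at the end of the block.

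\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
Fill each urn with one ball per arm and set $Q=0$. At each time step, do the following for the visiting user.
\begin{enumerate}
\item \emph{Arrival.} At the user's first visit in the stage, make arm $1$ the incumbent, set $\ell=0$, and add one to $Q$.
\item \emph{Draw.} If a live block with aspiration $v$ begins, choose one of its slots uniformly at random. Independently, draw an arm from urn $v$, with replacement.
\item \emph{Play.} If a running trial calls for a play at this visit, play its arm. Otherwise play the incumbent.
\item \emph{Promotion.} If the visit completes a settled block of scale $h$ and aspiration $v$ whose trial passed, make its arm the incumbent, set $\ell=v-h$, and add one to $Q$. In a reinforcing stage, also add one ball of that arm to urn $v$.
\item \emph{Reset.} At a monitoring visit, consider the user's monitoring visits since $\ell$ was last set. If, for some $r$, the last $r$ of them satisfy $\sum(\ell-X_{I_t,t})>\sqrt{Lr}$, set $\ell=0$ and add one to $Q$.
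\item If $\Lambda Q>500\,\eps T$, end the stage.
\end{enumerate}
\end{minipage}}
\caption{One stage of the urn policy, with accuracy $\eps<1$.}
\label{fig:policy}
\end{figure}

A promotion at scale $h$ raises $\ell$ by at least $h$ and ends the current spell of that scale. A reset can occur only when $\ell>0$, so it ends the user's spells at all scales. The counter $Q$ increases by at most one per time step.

\section{Regret Analysis for the Urn Policy}

\subsection{Preliminaries}

This subsection states the lemmas behind the upper bound. The first one extracts what we need from the global parameter.

\begin{lemma}\label{lem:width}
Under Assumption~\ref{ass:mono}, the instance has width at most $2$.
\end{lemma}

Now fix an instance of width at most $w$, its sets $A_v$, and an $(N,\zeta)$-partition. Fix also a stage with $\eps<1$, and condition on the history before it. In the rest of this subsection, all sums, counts and segments are restricted to that stage. Let $P$ be its number of promotions and $Q$ the final value of its counter.

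Consider a settled block of scale $h$ and aspiration $v$. Call one of its slots \emph{favorable to $k$} if $\mu_{k,t}\ge v-h/4$ at all visits of the slot. Let $f$ be the fraction of its slots that are favorable to some arm of $A_v$. Call the block \emph{fresh} if no arm of $A_v$ more than doubles its number of balls in urn $v$ between the draw and the start of the block's last visit. Let $Z$ be the sum of $f$ over all fresh settled blocks. It measures the opportunities for promotion that the policy had.

\begin{lemma}\label{lem:good}
With probability at least $1-4KTe^{-L}$, the following hold.
\begin{enumerate}
\item[(a)] At every promotion, the promoted arm has mean greater than $v-3h/4$ at some visit of the slot in which it was tried.
\item[(b)] For every $r$ and any $r$ consecutive monitoring visits of a user, $\big|\sum(X_{I_t,t}-\mu_{I_t,t})\big|\le\sqrt{Lr}$.
\item[(c)] $Z\le s(P+B)/32$.
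\end{enumerate}
\end{lemma}

We call the stage \emph{good} if (a), (b) and (c) hold. In a reinforcing stage, (c) reads $Z\le16wL(P+K/\eps)$. This is where the number of arms becomes an additive cost.

Let $\ell_t$ be the benchmark of the visiting user at the start of time $t$, and put
\[
g_t:=\max\{\mu_t^*-\ell_t,0\},\qquad\Gamma:=\sum_tg_t .
\]
A visit is \emph{$h$-critical} if $h$ is a scale with $h\ge4\zeta$ and $4h<g_t\le8h$. Let $H$ be the number of spells, over all scales $h$, that are of scale $h$ and contain an $h$-critical visit. The next two lemmas bound $\Gamma$ by $P$, and $P$ by $\Gamma$.

\begin{lemma}\label{lem:gap}
In a good stage,
\[
\Gamma\le(5\eps+32\zeta)T+32L^2\sqrt{NT}+9\Lambda H+\Lambda P/4 .
\]
\end{lemma}

\begin{lemma}\label{lem:count}
In a good stage with $\eps\ge4\zeta$, each segment contains at most one reset, and
\[
H\le12LN,\qquad\Lambda P\le\Lambda LN+2\Gamma .
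\]
\end{lemma}

Finally, we relate $\Gamma$ to the regret. Put $\tilde X_t:=X_{I_t,t}$ if time $t$ is a trial play, and $\tilde X_t:=\mu_{I_t,t}$ otherwise. The \emph{loss} of a stage is $\sum_t(\mu_t^*-\tilde X_t)$. Whether $t$ is a trial play is decided before its reward is drawn, so $\Reg(T)$ is the expected total loss of all the stages.

\begin{lemma}\label{lem:loss}
The loss of a good stage is at most $\Gamma+(\eps+\zeta)T+3L^{3/2}\sqrt{(N+Q)T}$.
\end{lemma}

\subsection{General Regret Bound}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. On every instance of width at most $w$, and for every $(N,\zeta)$-partition of that instance, the urn policy satisfies
\[
\Reg(T)\le CL^3\min\Big\{\sqrt{NKT},\ \sqrt{wNT}+(wK)^{1/3}T^{2/3}\Big\}+CL\zeta T .
\]
\end{theorem}

The policy does not depend on the partition, so the bound can be minimized over partitions.

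\subsection{Three Regimes of Growth}

Define the switching and drifting rates
\begin{align*}
R_{\rm sw}(N)&:=\min\big\{T,\ \sqrt{NKT},\ \sqrt{NT}+K^{1/3}T^{2/3}\big\},\\
R_{\rm dr}(V)&:=\min\big\{T,\ \sqrt{KT}+\min\{KV,\,K+V\}^{1/3}\,T^{2/3}\big\}.
\end{align*}

\begin{corollary}\label{cor:rates}
Under Assumption~\ref{ass:mono}, the urn policy with $w=2$ satisfies the following for all $N$ and $V$ simultaneously.
\begin{enumerate}
\item[(a)] If the instance has an $(N,0)$-partition, then $\Reg(T)=O(L^3R_{\rm sw}(N))$.
\item[(b)] If there is one user and the variation is at most $V$, then $\Reg(T)=O(L^3R_{\rm dr}(V))$.
\end{enumerate}
\end{corollary}

For $K,N\le T$, the rate $R_{\rm sw}$ passes through three regimes.
\begin{enumerate}
\item[(i)] For $N\le(T/K)^{1/3}$ it is of order $\sqrt{NKT}$. The global parameter is of no help.
\item[(ii)] For $(T/K)^{1/3}\le N\le K^{2/3}T^{1/3}$ it is of order $K^{1/3}T^{2/3}$. Additional segments do not increase it.
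\item[(iii)] For $N\ge K^{2/3}T^{1/3}$ it is of order $\sqrt{NT}$. The number of arms has disappeared.
\end{enumerate}
The rate $R_{\rm dr}$ has the corresponding regimes $V\le1$, $1\le V\le K$ and $V\ge K$.

As an example, take $N$ patients with fixed parameters and $n$ visits each, in any order. The average regret per patient is $\tilde O(\sqrt n+(K/N)^{1/3}n^{2/3})$. It is $\tilde O(\sqrt n)$ once $N\ge K\sqrt n$, even if each patient has far fewer visits than there are treatments.

\section{Lower Bounds}

Both rates are optimal, so Corollary~\ref{cor:rates} gives the minimax regret to within a factor $O(L^3)$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all $K\ge2$, $1\le N\le T$ and $V\ge0$. Every policy has regret at least $cR_{\rm sw}(N)$ on some instance with at most $N-1$ changes of the parameter. Every policy has regret at least $cR_{\rm dr}(V)$ on some instance with variation at most $V$. These instances have one user and Bernoulli rewards, and they satisfy Assumption~\ref{ass:mono} with
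\[
\tfrac18|\theta-\theta'|\le|\mu_k(\theta)-\mu_k(\theta')|\le\tfrac12|\theta-\theta'| .
\]
\end{theorem}

In the terminology of \cite{ATS15}, the arms of these instances are fully informative. Since the upper bound needs no continuity, H\"older exponents play no role in the minimax rate.

The proof uses two families of instances. In one, the learner may be told all the parameters $\theta_t$. In the other, it may be told all the functions. Hiding both therefore costs at most a factor $O(L^3)$ more than the harder of these two problems. Both families rely on the following form of the standard lower bound \cite{ACFS02}.

\begin{lemma}\label{lem:needle}
Divide the horizon into $m\le T$ periods of at least $\lfloor T/m\rfloor$ steps each. Suppose that in period $i$ each of $A\ge2$ Bernoulli arms has mean $p_i$, except for an arm $a_i$ with mean $p_i+\Delta$. Let the $a_i$ be independent and uniform, and let all the means lie in $[1/4,3/4]$. If $\Delta\le\frac18\sqrt{Am/T}$, then every policy has regret at least $T\Delta/8$ on average over the $a_i$.
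\end{lemma}

Adding identical copies of arms does not affect this bound.

\paragraph{Counterexample.} Monotonicity cannot be replaced by smoothness. Let $T\ge NK^3$ and $\Delta=\frac18\sqrt{KN/T}$, so that $\Delta\le1/(8K)$. The functions
\[
\mu_k(\theta)=\tfrac12+\max\big\{\Delta-|\theta-(k-\tfrac12)/K|,\,0\big\}
\]
are unimodal and $1$-Lipschitz. In each of $N$ periods, put $\theta$ at the peak of a uniformly random arm. By Lemma~\ref{lem:needle} the regret is at least $\sqrt{NKT}/64$, even if the functions are known.

\section{Extension to Bandits with Unknown Groups}

Group informativeness was proposed in \cite{ATS15} and analyzed in \cite{WZS18}, with the groups and the functions known. Neither needs to be known. Let $2\le D\le K$ and $\theta_t\in[0,1]^D$. Suppose that the mean of each arm is an unknown monotone function of one unknown coordinate of $\theta_t$.

\begin{theorem}\label{thm:groups}
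In this model, the urn policy with $w=\min\{2D,K\}$ has regret
\[
O\Big(L^3\min\big\{\sqrt{NKT},\ \sqrt{DNT}+(DK)^{1/3}T^{2/3}\big\}\Big)
\]
on every instance with an $(N,0)$-partition. For $N\le T$, every policy has regret $\Omega(\min\{T,\sqrt{DNT}\}+R_{\rm sw}(N))$ on some such instance.
\end{theorem}

The two bounds agree up to logarithmic factors when $N\ge K^{2/3}(T/D)^{1/3}$. For smaller $N$ they may differ by a further factor of at most $D^{1/3}$.

\section{Conclusion}

A global parameter is useful even when nothing is known about the reward functions except that they are monotone. The cost of learning the functions and the cost of following the parameter add, and one policy attains the optimal total for every number of segments and every variation budget. Three questions remain open: whether the logarithmic factors can be removed, whether a policy can adapt to an unknown width, and what happens when the parameter may react to the learner's choices.

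\section{Proofs}

This section proves the theorems and the corollary. The lemmas are proved in the Appendix.

\subsection{Proof of Theorem \ref{thm:upper}}

Each stage starts at a stopping time, and there are at most $T$ stages. By Lemma~\ref{lem:good}, all the stages with $\eps<1$ are good except on an event of probability at most $4KT^2e^{-L}\le1/T$. The total loss is at most $T$, so this event contributes at most $1$ to the regret. Assume from now on that it does not occur.

\emph{The loss of one stage.} The stopping rule and \eqref{eq:B} give $\Lambda Q\le501\eps T$. Since $\Lambda\ge\lambda/\eps$, this implies $Q\le\eps^2T/L^3$. Every spell starts with an arrival, or at the visit following a promotion or a reset. Hence $H\le LQ$. Also $P\le Q$. By Lemmas~\ref{lem:gap} and~\ref{lem:loss}, the loss of the stage is
\begin{equation}\label{eq:stage}
O\big(L\eps T+\zeta T+L^2\sqrt{NT}\big).
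\end{equation}
This bound is trivially true for a stage with $\eps\ge1$ as well.

\emph{The last stage.} We claim that a stage is the last one if
\begin{equation}\label{eq:last}
\eps\ge4\zeta\qquad\text{and}\qquad\Lambda LN\le\eps T .
\end{equation}
The second condition and $\Lambda\ge\lambda/\eps$ give $64L^2\sqrt{NT}\le\eps T$. Substituting Lemma~\ref{lem:count} into Lemma~\ref{lem:gap}, we obtain
\[
\Gamma\le13\eps T+\tfrac12\eps T+108\eps T+\tfrac14\eps T+\tfrac12\Gamma ,
\]
so $\Gamma\le244\eps T$. There are at most $N$ arrivals and, by Lemma~\ref{lem:count}, at most $N$ resets. Therefore
\[
\Lambda Q\le\Lambda P+2\Lambda N\le2\Gamma+3\Lambda LN\le491\eps T .
\]
The stopping rule is thus never triggered, which proves the claim.

\emph{Summing over the stages.} Let
\[
\eps^*:=\max\bigg\{4\zeta,\ \min\bigg\{\sqrt{\frac{\lambda LKN}{T}},\ \sqrt{\frac{\lambda LwN}{T}}+\Big(\frac{\lambda wK}{T}\Big)^{1/3}\bigg\}\bigg\}.
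\]
Consider a stage with $\eps^*\le\eps<1$. If $\eps^2T\ge\lambda LKN$, then \eqref{eq:last} holds because $\Lambda\le\lambda K/\eps$. Otherwise $\eps$ is at least the second term of the minimum. The stage is then reinforcing, and \eqref{eq:last} holds because $\Lambda=\lambda w/\eps$. So any stage with $\eps\ge\eps^*$ is the last.

If $\lambda K>T$, then $\eps^*\ge1$ and the regret is at most $\eps^*T$. If $\lambda K\le T$, the first stage has $\eps<2\sqrt{\lambda K/T}\le2\eps^*$. Then every stage has $\eps\le2\eps^*$, and the accuracies sum to at most $4\eps^*$. There are at most $L$ stages, so \eqref{eq:stage} gives
\[
\Reg(T)=O\big(L\eps^*T+L\zeta T+L^3\sqrt{NT}\big).
\]
Substituting $\lambda=2^{12}L^3$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

The regret never exceeds $T$. Part (a) follows from Lemma~\ref{lem:width} and Theorem~\ref{thm:upper} with $\zeta=0$. It also covers the case $V=0$ of part (b).

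Let $V>0$ and $\zeta>0$. Start a new segment whenever the variation within the current one would otherwise exceed $\zeta$. This gives an $(N,\zeta)$-partition with $N\le1+V/\zeta$. With $\zeta=(KV/T)^{1/3}$, the first term of the minimum in Theorem~\ref{thm:upper} gives $O(L^3(\sqrt{KT}+(KV)^{1/3}T^{2/3}))$. With $\zeta=(V/T)^{1/3}$, the second gives $O(L^3(K+V)^{1/3}T^{2/3})$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In both families below, the parameter is constant on each of the $m$ periods of Lemma~\ref{lem:needle}.

\emph{Family A: known parameters.} This is a monotone version of the bump construction for bandits with covariates \cite{RZ10}. Let $m\Delta\le1/16$. In period $i$ the parameter is $\theta^{(i)}=(16i-8)\Delta$. Draw $a_1,\dots,a_m$ independently and uniformly from the $K$ arms, and put
\[
\mu_k(\theta)=\frac14+\frac\theta4+\sum_{i:\,a_i=k}\max\Big\{\Delta-\frac{|\theta-\theta^{(i)}|}{8},\,0\Big\}.
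\]
The supports of the bumps have disjoint interiors. Hence all slopes lie in $[1/8,3/8]$, all means lie in $[1/4,3/4]$, and the variation is at most $6(m-1)\Delta$. In period $i$, arm $a_i$ exceeds the common mean of the other arms by $\Delta$.

If $T\le K$, take $m=1$ and $\Delta=1/16$. Lemma~\ref{lem:needle} gives regret at least $T/128$, which proves both claims. Assume from now on that $T>K$. For any integer $m$ with $1\le m\le(T/K)^{1/3}$ we may take $\Delta=\frac1{16}\sqrt{Km/T}$, and the regret is then at least $\sqrt{mKT}/128$.

\emph{Family B: known functions.} Let $\mu_1(\theta)=\frac14+\frac\theta2$, and let $\mu_k(\theta)=\frac34-\frac\theta2$ for $k\ge2$. For $m\le T$ put $\Delta=\frac18\sqrt{m/T}$. In each period the parameter is $\frac12\pm\Delta$, with independent uniform signs. The variation is at most $(m-1)\Delta$. By Lemma~\ref{lem:needle} with $A=2$, the regret is at least $\sqrt{mT}/64$.

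\emph{Switching.} Family A with $m=\min\{N,\lfloor(T/K)^{1/3}\rfloor\}$ gives $\Omega(\min\{\sqrt{NKT},K^{1/3}T^{2/3}\})$. Family B with $m=N$ gives $\Omega(\sqrt{NT})$. The larger of the two is $\Omega(R_{\rm sw}(N))$.

\emph{Drift.} Put $\bar V=\min\{V,1\}$. Use Family A with $m=\max\{1,\lfloor(\bar V^2T/K)^{1/3}\rfloor\}$. Its variation is zero if $m=1$, and at most $\frac38\sqrt{Km^3/T}\le V$ otherwise. Its regret is $\Omega(\sqrt{KT}+(K\bar V)^{1/3}T^{2/3})$.

Use Family B with $m=\min\{T,\max\{1,\lfloor(V^2T)^{1/3}\rfloor\}\}$. Its variation is at most $V$ in the same way, and its regret is $\Omega(\min\{T,V^{1/3}T^{2/3}\})$. Since $\min\{KV,K+V\}\le K\bar V+V$, the larger of the two bounds is $\Omega(R_{\rm dr}(V))$. \qed

\subsection{Proof of Theorem \ref{thm:groups}}

Apply Lemma~\ref{lem:width} to the arms of each coordinate and take the union of the resulting sets. The width is at most $\min\{2D,K\}$, so Theorem~\ref{thm:upper} gives the upper bound.

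The model contains that of Assumption~\ref{ass:mono}, so Theorem~\ref{thm:lower} gives the lower bound $\Omega(R_{\rm sw}(N))$. For the other term, assign at least one arm to each coordinate, and let the mean of each arm equal its coordinate. In each of $N$ periods, set one uniformly random coordinate to $\frac12+\Delta$ and the others to $\frac12$, where $\Delta=\frac18\min\{1,\sqrt{DN/T}\}$. Lemma~\ref{lem:needle} with $A=D$ completes the proof. \qed

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Fix $v$ and let $S_k=\{\theta:\mu_k(\theta)\ge v\}$. If $\mu_k$ is nondecreasing, then $S_k$ is closed upward. Such sets are nested, so one nondecreasing arm has a set that contains those of all the nondecreasing arms. The same holds for the nonincreasing arms. Let $A_v$ consist of these two arms, omitting either one if there is no arm of its kind. If $\mu_t^*\ge v$, then $\theta_t\in\bigcup_kS_k=\bigcup_{k\in A_v}S_k$.
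\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
\emph{A filtration.} Given the start of the stage, the positions of all slots and blocks are deterministic. The \emph{private data} of a block consist of its random slot, a uniform random number that selects its ball, and the reward vectors at those of its visits that its scale owns. We generate these data whether or not the block is live. The private data of different blocks and the reward vectors at the monitoring visits are mutually independent. At most one block ends at any time step.

Let $\mathcal F_t$ be generated by the reward vectors at the monitoring visits up to time $t$ and by the private data of the blocks that have ended by time $t$. Resets use only monitoring visits, and a trial is used only when its block ends. By induction, the benchmarks, incumbents, urns and counter after time $t$ are $\mathcal F_t$-measurable.

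Consider the block that ends at time $t$. Its aspiration, the contents of its urn at the draw and at the start of time $t$, and whether it is settled and fresh, are all $\mathcal F_{t-1}$-measurable. Its private data are independent of $\mathcal F_{t-1}$. If it is settled, then its trial was not dropped.

\emph{Errors of a trial.} Consider a settled block, and condition on $\mathcal F_{t-1}$, the slot and the arm. Let $n=8L/h^2$, so that the failure threshold is $nh/2$.

If the slot is favorable to the arm, failure requires some partial sum of (mean $-$ reward) to exceed $nh/4$. By Hoeffding's maximal inequality, this has probability at most $e^{-nh^2/8}=e^{-L}\le\frac12$.

If the arm has mean at most $v-3h/4$ throughout the slot, passing requires the full sum of (reward $-$ mean) to be at least $nh/4$. This also has probability at most $e^{-L}$. A union bound shows that (a) fails with probability at most $Te^{-L}$.

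\emph{Part (b).} There are at most $T^2$ runs of consecutive monitoring visits. Set the terms after the end of the stage to zero. By the Azuma--Hoeffding inequality, each run violates (b) with probability at most $2e^{-2L}$.

\emph{Part (c).} Let $Y_t\in[0,1]$ be adapted to $(\mathcal F_t)$, and put $y_t=\E[Y_t\mid\mathcal F_{t-1}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t'\le t}(y_{t'}/2-Y_{t'})$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:chernoff}
\sum_ty_t\le2\sum_tY_t+2L .
\end{equation}

In a uniform stage, let $Y_t$ indicate a promotion at time $t$. If a settled block ends at time $t$, then $y_t\ge f/(2K)$. So \eqref{eq:chernoff} gives $Z\le4K(P+L)\le16KL(P+1)$, which is (c).

In a reinforcing stage, fix an urn $v$ and an arm $k\in A_v$. Let $P_v$ be the number of promotions with aspiration $v$. Let $W_t$ be the number of balls of arm $k$ in urn $v$ at the start of time $t$. Put $Y_t=1/W_t$ if arm $k$ is promoted with aspiration $v$ at time $t$, and $Y_t=0$ otherwise. Each such promotion adds a ball of arm $k$, so
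\[
\sum_tY_t\le\sum_{i=1}^T\frac1i\le L .
\]
Suppose that a fresh settled block with aspiration $v$ ends at time $t$, and let $f_k$ be the fraction of its slots that are favorable to $k$. At its draw, let the urn have held $\Psi$ balls, of which $W'$ were of arm $k$. Freshness gives $W'\ge W_t/2$. Therefore
\[
y_t\ge\frac{W'}{\Psi}\cdot\frac{f_k}{2}\cdot\frac1{W_t}\ge\frac{f_k}{4\Psi}.
\]
On every sample path, $\Psi\le K+P_v$. By \eqref{eq:chernoff}, the sum of $f_k$ over all fresh settled blocks with aspiration $v$ is at most $16L(K+P_v)$, with probability at least $1-e^{-L}$.

Take a union bound over the at most $K/\eps\le KT$ pairs $(v,k)$. Since $f\le\sum_{k\in A_v}f_k$ and $\sum_vP_v=P$, we obtain $Z\le16wL(K/\eps+P)$, which is (c).

The total failure probability is at most $Te^{-L}+2T^2e^{-2L}+KTe^{-L}\le4KTe^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
If $g_t>4\eps$, there is a scale $h$ with $4h<g_t\le8h$. If the visit is not $h$-critical, then $h<4\zeta$ and $g_t<32\zeta$. So the visits that are critical at no scale contribute at most $(4\eps+32\zeta)T$ to $\Gamma$.

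An $h$-critical visit contributes at most $8h$. By \eqref{eq:asp}, its aspiration at scale $h$ satisfies $v<\ell_t+3h<\mu_t^*\le1$. We divide these visits into three classes, using the spells, blocks and slots of scale $h$.

\emph{Visits outside fresh settled blocks.} Consider a spell that contains an $h$-critical visit. Its aspiration is at most $1$, so all of its complete blocks after the first $s$ are settled. Hence at most $(s+2)\beta/h$ of its visits lie outside settled blocks.

The blocks of the spell occupy disjoint time intervals and use the same urn. The number of balls of an arm is nondecreasing and lies between $1$ and $T+1$, so it can more than double in at most $\log_2(T+1)\le L$ of these blocks. Thus at most $wL$ settled blocks of the spell are not fresh. Since $s+2+wL\le9s/8$, the spell contributes at most $8h\cdot(9s/8)\beta/h=9\Lambda$. This class contributes at most $9\Lambda H$ in total.

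\emph{Visits in slots that are not contained in a segment.} At most two such slots meet a given segment. If that segment has $n$ visits, then at most
\[
\min\{n,\ 16L^2/h^2\}\le4L\sqrt n/h
\]
of them lie in such slots. Sum over the segments and scales, and use the Cauchy--Schwarz inequality. This class contributes at most $32L^2\sqrt{NT}$.

\emph{The remaining visits.} Such a visit $t$ lies in a fresh settled block, and its slot is contained in a segment. Since $\mu_t^*>v$, some $k\in A_v$ has $\mu_{k,t}\ge v$. Since $\zeta\le h/4$, the slot is favorable to $k$. A block therefore contains at most $f\beta/h$ of these visits. By Lemma~\ref{lem:good}(c) and \eqref{eq:B}, this class contributes at most
\[
8\beta Z\le\Lambda(P+B)/4\le\Lambda P/4+\eps T .
\]
Adding the contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Here $\zeta\le h/4$ for every scale. Lemma~\ref{lem:good}(a) therefore gives the following fact.
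\begin{quote}
$(*)$ If the block of a promotion is contained in a segment, then the promoted arm has mean greater than $v-h$ throughout that segment.
\end{quote}

\emph{Resets.} Suppose that a reset occurs in some segment. It ends all the user's spells. So any later promotion in the segment comes from a block that begins after the reset, and that block is contained in the segment. By $(*)$, the incumbent has mean at least $\ell_t$ at all later visits of the segment. For any run of $r$ consecutive monitoring visits among these, Lemma~\ref{lem:good}(b) gives
\[
\sum(\ell_t-X_{I_t,t})\le\sum(\mu_{I_t,t}-X_{I_t,t})\le\sqrt{Lr}.
\]
The reset rule examines only such runs, so there is no second reset in the segment.

\emph{Spells.} Fix a segment and a scale $h$. On the segment, $\mu_t^*$ varies by at most $h/4$. So at its $h$-critical visits, $\ell_t$ lies in an interval of length less than $5h$, and the aspiration takes at most six values. Between resets, $\ell_t$ is nondecreasing. Each of the six values therefore belongs to at most two spells that meet the segment. This gives $H\le12LN$.

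\emph{Promotions.} A promotion at scale $h$ ends a spell that contains more than $s$ complete blocks. Call the last $s$ of these blocks the \emph{window} of the promotion. A window has $\Lambda/h$ visits, and windows of the same scale are disjoint.

A window that is not contained in a segment includes the first visit of some segment. So there are at most $N$ such windows per scale. For any other window, $(*)$ gives $\mu_t^*>v-h$ at all of its visits, while \eqref{eq:asp} gives $\ell_t\le v-2h$. Thus $g_t>h$ throughout the window. Assign weight $h$ to each of its visits, so that the window has total weight $\Lambda$. Summing the weights, we obtain
\[
\Lambda(P-LN)\le\sum_t\ \sum_{\text{scales }h<g_t}h\le2\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Write $\mu_t^*-\tilde X_t\le g_t+(\ell_t-\tilde X_t)$. We bound the sum of the second term.

\emph{Trial plays.} A trial runs only while its spell lasts, so $\ell_t\le v$ at each of its plays. By the failure rule, the sum of $v-X_{I_t,t}$ over one trial is at most $4L/h+1\le5L/h$. Every live block is immediately preceded by a complete block, so there are at most $Th/\beta$ trials at scale $h$. The trial plays therefore contribute at most $5L^2T/\beta\le\eps T$.

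\emph{Plays of the incumbent.} Cut the segments after every promotion and every reset. This gives at most $N+Q$ pieces. On each piece, the benchmark $\ell$ and the incumbent $a$ are constant.

Consider a piece with $n$ visits, and let $d$ be the minimum of $\max\{\ell-\mu_{a,t},0\}$ over the piece. The piece contributes at most $n(d+\zeta)$. Suppose that $d>0$. Let $r$ be the number of monitoring visits among the first $n-1$ visits of the piece, so that $n\le L(r+1)$. None of these visits triggered a reset, so their sum of $\ell-X_{a,t}$ is at most $\sqrt{Lr}$. Lemma~\ref{lem:good}(b) then gives $rd\le2\sqrt{Lr}$. Since $d\le1$,
\[
nd\le2L\sqrt{Lr}+L\le3L^{3/2}\sqrt n .
\]
By the Cauchy--Schwarz inequality, the pieces contribute at most $\zeta T+3L^{3/2}\sqrt{(N+Q)T}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:needle}]
Fix a period $i$. The history before it is independent of $a_i$, and we condition on that history. Let $n=\lfloor T/m\rfloor$, and let $n_a$ be the number of plays of arm $a$ in the first $n$ steps of the period. Write $\E_a$ for the expectation when $a_i=a$, and $\E_0$ for the expectation when all arms have mean $p_i$.

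The relative entropy between the Bernoulli laws with means $p_i$ and $p_i+\Delta$ is at most $8\Delta^2$. The chain rule and Pinsker's inequality give
\[
\E_an_a\le\E_0n_a+2n\Delta\sqrt{\E_0n_a}.
\]
Averaging over $a$ and using $\sum_a\E_0n_a=n$, we get
\[
\frac1A\sum_a\E_an_a\le\frac nA+2n\Delta\sqrt{\frac nA}\le\frac{3n}4 .
\]
Each period therefore has regret at least $n\Delta/4$. Since $mn\ge T/2$, the lemma follows.
\end{proof}

\end{document}
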